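# The Factor (1 − e^{−1/ρ})^{−1} in the Prize-Collecting Steiner Network Reduction Is Optimal

Claude

*Autonomous unpublished manuscript*

In Prize-Collecting Steiner Network problems, one buys a subgraph and pays a penalty for the connectivity requirements that it fails to meet. Hajiaghayi, Khandekar, Kortsarz, and Nutov [2012] showed that an LP-based ρ-approximation for the problem without penalties yields ratio $(1-e^{-1/\rho})^{-1}$ for monotone submodular penalties.

We show that this factor is optimal for every real $\rho\ge1$, over all algorithms. For any smaller ratio, we construct rooted node-connectivity instances that satisfy their hypothesis, but on which that ratio requires exponentially many queries to the penalty function. By the Unique Games Theorem, the ratio is also NP-hard to achieve with linear penalties. For edge-connectivity with monotone submodular penalties, we prove an unconditional lower bound of $e/(e-1)$ in the value oracle model. This bound is exact for instances whose positive-cost edges share a node.

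**Additional Key Words and Phrases:** Steiner network, prize-collecting, threshold rounding, value oracle, hardness of approximation

## 1. INTRODUCTION

Threshold rounding is a standard way to handle penalties in network design. One solves a linear program, abandons the demands that it serves poorly, and scales up the solution to serve the others. Bienstock et al. [1993] used it to obtain ratio 3 for Prize-Collecting Steiner Tree. Goemans improved this to $(1-e^{-1/2})^{-1}\approx2.54$ by choosing the threshold at random (see Williamson and Shmoys [2011, Section 5.7]).

Hajiaghayi et al. [2012] extended the method to arbitrary connectivity requirements with all-or-nothing submodular penalties. Their reduction turns any LP-based ρ-approximation into a prize-collecting algorithm with ratio
$$\beta_\rho=(1-e^{-1/\rho})^{-1}.$$
Combined with the algorithm of Jain [2001], it gives ratio 2.54 for edge-connectivity.

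In the best-studied special cases, the loss from ρ to $\beta_\rho$ can be avoided. For example, Prize-Collecting Steiner Forest admits ratio 2, even with submodular penalties [Ahmadi et al. 2024, 2025]. The known lower bounds also leave room for a better reduction. Könemann et al. [2017] proved an integrality gap of $9/4<\beta_2$ for forests, which constrains only algorithms analyzed against that LP. Bateni et al. [2010] showed that penalties make Steiner Forest APX-hard on series-parallel graphs. For edge-connectivity, the best explicit hardness factor we know of is 96/95, inherited from Steiner Tree [Chlebík and Chlebíková 2008]. Node-connectivity is much harder [Kortsarz et al. 2004], but on instances that admit ratio ρ, hardness of the problem without penalties cannot exceed ρ.

In this article, we show that no better reduction exists, for any value of ρ.

### 1.1. Problems We Consider

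We use the notation of Hajiaghayi et al. [2012]. An instance of Generalized Steiner Network (GSN) consists of a graph $G=(V,E)$, costs $c_e\ge0$, a set $S\subseteq V$, and pairs $\{u_i,v_i\}$ with integer requirements $r_i$, for $i\in K=\{1,\dots,k\}$. A subgraph *satisfies* pair $i$ if it has $r_i$ edge-disjoint $u_iv_i$-paths that share no internal node in $S$. Edge-connectivity is the case $S=\emptyset$, and node-connectivity is the case $S=V$. An instance is *rooted* if some node belongs to every pair. It is a *star instance* if some node is incident to every edge of positive cost.

> **Prize-Collecting GSN (PC-GSN)**
>
> *Instance:* A GSN instance and a monotone submodular function $\pi:2^K\to\mathbb R_+$ with $\pi(\emptyset)=0$.
>
> *Objective:* Minimize $\mathtt{val}(H)=c(H)+\pi(\mathtt{unsat}(H))$ over subgraphs $H$, where $\mathtt{unsat}(H)$ is the set of pairs that $H$ does not satisfy.

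In general, π is accessed through value queries. We also consider two explicit forms. A *coverage* penalty is a list of weighted subsets of $K$, and $\pi(I)$ is the total weight of those that meet $I$. A *linear* penalty is a coverage penalty whose subsets are singletons.

Let $T=(T',T'')$ be a pair of disjoint node sets. Write $T\odot i$ if $u_i\in T'$, $v_i\in T''$, and all nodes outside $T'\cup T''$ lie in $S$. Let $\delta(T)$ be the set of edges between $T'$ and $T''$, and let $r_i(T)=\max\{0,r_i-|V\setminus(T'\cup T'')|\}$. The cut relaxation for a set $K'\subseteq K$ is
$$\min\big\{c\cdot x \;:\; x(\delta(T))\ge r_i(T)\ \ \forall i\in K',\ \forall T\odot i;\ \ x\in[0,1]^E\big\}. \tag{1}$$
The relaxation of Hajiaghayi et al. for PC-GSN has variables $x_e,f_{i,e}\in[0,1]$ and a probability distribution $z$ on $2^K$. With $y_i=1-\sum_{I\ni i}z_I$, it reads
$$\min\Big\{c\cdot x+\sum_I\pi(I)z_I \;:\; \sum_{e\in\delta(T)}f_{i,e}\ge y_ir_i(T)\ \ \forall i,\ \forall T\odot i;\ \ f_{i,e}\le\min\{x_e,y_i\}\ \ \forall i,e\Big\}. \tag{2}$$

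Call a class of GSN instances *ρ-roundable* if a polynomial-time algorithm, given an instance in the class and a satisfiable set $K'\subseteq K$, satisfies $K'$ at cost at most ρ times the value of (1). Theorem 1.1 of Hajiaghayi et al. states that PC-GSN admits ratio $\beta_\rho$ on every ρ-roundable class. Their guarantee holds relative to (2).

### 1.2. Our Results

Our query bounds apply to randomized algorithms that succeed with probability at least 1/2 and have unlimited running time. Hidden constants depend on ρ and on the target ratio. Our NP-hardness statements use the Unique Games Theorem, conjectured by Khot [2002] and proved in a recent preprint [OpenAI 2026]. We state it in Section 5, and no other result depends on it.

**THEOREM 1.1.** *For all reals $\rho\ge1$ and $1<\beta<\beta_\rho$, there is a ρ-roundable class of rooted node-connectivity instances on which the following hold.*

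*(a) Every β-approximation algorithm for PC-GSN makes $2^{\Omega(k)}$ value queries in the worst case.*

*(b) PC-GSN with linear penalties is NP-hard to approximate within β.*

*(c) LP (2) with linear penalties has integrality gap greater than β.*

*Moreover, on this class GSN can be solved exactly in polynomial time for every $K'\subseteq K$.*

For $\rho=1$, edge-connectivity suffices, and the class can be taken to be a natural one.

**THEOREM 1.2.** *Edge-connectivity PC-GSN on star instances admits ratio $e/(e-1)\approx1.582$. Every constant ratio $1<\beta<e/(e-1)$ requires $2^{\Omega(k)}$ value queries, and is NP-hard to achieve with coverage penalties. The lower bounds hold for rooted star instances of treewidth at most 2, with requirements bounded by a function of β.*

The upper bound here is an application of the reduction of Hajiaghayi et al., and the lower bounds are new. We do not show that 2.54 is optimal for edge- or element-connectivity. Our instances for $\rho>1$ use node-connectivity, with requirements that grow with the instance.

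Since $\beta_\rho>\rho$, Theorem 1.1 also shows that the reduction cannot dispense with the LP in its hypothesis.

**COROLLARY 1.3.** *For every constant $\beta>1$, there is a class of rooted node-connectivity instances on which GSN is solvable in polynomial time for every subset of the pairs, while PC-GSN with linear penalties is NP-hard to approximate within β.*

Finally, we determine the tradeoff between cost and penalty. An *$(\alpha,\beta)$-approximation* returns $H$ with $\mathtt{val}(H)\le\alpha\, c(H^*)+\beta\,\pi(\mathtt{unsat}(H^*))$ for every $H^*$. For $\beta>1$, let
$$\alpha_\rho(\beta)=\rho\beta\ln\frac{\beta}{\beta-1}.$$
The analysis of Hajiaghayi et al. [2012, Section 3.1] gives an $(\alpha_\rho(\beta),\beta)$-approximation on every ρ-roundable class. To obtain it, weight the two terms of (2) by these factors and draw the threshold uniformly from $(0,1/\beta]$.

**THEOREM 1.4.** *Let $\rho\ge1$, $\beta>1$, and $0<\alpha<\alpha_\rho(\beta)$. On some ρ-roundable class of rooted node-connectivity instances, an $(\alpha,\beta)$-approximation requires $2^{\Omega(k)}$ value queries, and is NP-hard to achieve with linear penalties. For $\rho=1$, the same holds on edge-connectivity star instances, with coverage penalties in place of linear ones.*

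## 2. LADDERS

We first work with covering problems and translate them into graphs afterwards. Write $[n]=\{1,\dots,n\}$.

A *covering system* consists of a finite set $X$ of elements with positive rational costs, and a finite set $D$ of demands. A *constraint* is a pair $(A,b)$ with $A\subseteq X$ and $b\in[|A|]$. A *demand* is a nonempty collection of constraints whose sets are pairwise disjoint. A vector $x\in[0,1]^X$ satisfies a demand if $x(A)\ge b$ for each of its constraints. We identify subsets of $X$ with their incidence vectors.

For $D'\subseteq D$, let $\mathrm{opt}(D')$ and $\mathrm{lp}(D')$ be the least costs of a subset and of a vector, respectively, that satisfy $D'$. The system is *ρ-bounded* if $\mathrm{opt}(D')\le\rho\,\mathrm{lp}(D')$ for all $D'$.

Let $h\ge2$ and $L\ge1$ be integers, let $\sigma>0$ be rational, and put $q=1-1/h$. An *$(h,L,\sigma)$-ladder* is a covering system with a partition of $D$ into levels $D_1,\dots,D_L$ and a nonempty finite list Ω of subsets of $X$, each of cost 1, such that for every $j$:

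- **(L1)** each demand in $D_j$ is satisfied by at least a $q^j$ fraction of the members of Ω;
- **(L2)** $\mathrm{opt}(D_j)\ge C_j$, where $C_j=\sigma q^{-j}$.

Set $C_0=0$, and define
$$\Delta_j=C_j-C_{j-1},\qquad U=C_L,\qquad P=\sum_{j=1}^L\Delta_j(1-q^j).$$
Level $j$ will carry total penalty $\Delta_j$. This choice makes all thresholds equally expensive:
$$C_j+\sum_{i>j}\Delta_i=U\qquad(0\le j\le L). \tag{3}$$
Since $\Delta_1q=\sigma$ and $\Delta_jq^j=\sigma/h$ for $j\ge2$, we also have
$$P=U-\sigma-\sigma(L-1)/h. \tag{4}$$

An *instance over a ladder* has three parts:

- finitely many disjoint copies of the ladder, each with its costs multiplied by a positive rational *scale*;
- a set $K$ of *bundles*, each a nonempty set of demands with at most one demand from any copy;
- a monotone submodular penalty function π on $2^K$.

A set $F$ of elements satisfies a bundle if it satisfies all its demands. As before, $\mathtt{val}(F)=c(F)+\pi(\mathtt{unsat}(F))$.

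### 2.1. Why Is an Integrality Gap Not Enough?

Consider the following version of the ski-rental example [Karlin et al. 1994], with $\sigma=1$. Join two nodes by $h^L$ parallel edges of cost $(h-1)^{-L}$ each. Let pair $j\in[L]$ have requirement $(h-1)^Lq^{-j}$ and penalty $\Delta_j$. By (3), every integral solution has value at least $U$. Setting $x_e=f_{j,e}=q^L$ and $y_j=q^j$ in (2) gives value $1+P$. For $L=h\to\infty$, the ratio $U/(1+P)$ tends to $e/(e-1)$.

This instance is nevertheless trivial, since one can try every number of edges. A lower bound against all algorithms needs an *integral* solution of value about $1+P$ that is hard to find. Property (L1) supplies one: different copies of a ladder can buy different members of Ω, and the penalty function can conceal the right choices.

### 2.2. Statements That Imply the Theorems

**LEMMA 2.1.** *For every $\rho\ge1$, every sufficiently large $h$, and every $L$, there is a ρ-bounded $(h,L,\sigma)$-ladder with $(\rho-2/h)q^3\le\sigma\le\rho$.*

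In the next three lemmas, a ladder and a rational $0<\eta<q^L/2$ are fixed.

**LEMMA 2.2.** *There are instances over the ladder, in which every demand of every copy is a bundle by itself, with the following properties. Each has a solution of cost 1 and penalty at most $P+\eta U$. Finding a solution of value less than $(1-\eta)U$ with probability at least 1/2 requires $2^{\Omega(|K|)}$ value queries.*

**LEMMA 2.3.** *For instances over the ladder with linear penalties, it is NP-hard to distinguish between two cases: some solution has cost 1 and penalty at most $P+2\eta U$, or every solution has value at least $(1-3\eta)U$.*

In both translations below, the positive-cost edges correspond bijectively to the elements and have the same costs. Let $H_F$ consist of the edges corresponding to $F$ and all zero-cost edges. Since π is monotone, only subgraphs of this form need be considered.

**LEMMA 2.4.** *Every instance over the ladder can be translated in polynomial time into a rooted node-connectivity instance with one pair per bundle, so that $H_F$ satisfies a pair if and only if $F$ satisfies its bundle. The resulting class has the following properties.*

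*(i) GSN can be solved exactly in polynomial time for every subset of the pairs.*

*(ii) If the ladder is ρ-bounded, the class is ρ-roundable.*

*(iii) Some instance with linear penalties has optimum at least $(1-\eta)U$, while (2) has value at most $1+P$.*

**LEMMA 2.5.** *Edge-connectivity star instances form a 1-roundable class. Moreover, for all $h\ge2$ and $L\ge1$ there is an $(h,L,1)$-ladder whose instances can be translated in polynomial time into rooted edge-connectivity star instances of treewidth at most 2. There is one pair per demand of each copy, with requirement at most $(L+1)h^L$, and $H_F$ satisfies the pair if and only if $F$ satisfies the demand.*

PROOF OF THEOREMS 1.1, 1.2, AND 1.4. Fix $\beta>1$ and $0<\alpha<\alpha_\rho(\beta)$. Take the ladders of Lemma 2.1 with $L=\lceil h\ln\frac\beta{\beta-1}\rceil$. As $h\to\infty$, we have $\sigma\to\rho$, and (4) gives
$$U\to\frac{\rho\beta}{\beta-1},\qquad P\to\frac{\rho}{\beta-1}-\rho\ln\frac\beta{\beta-1}.$$
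Hence $U-\beta P\to\alpha_\rho(\beta)$. We can therefore fix $h$, and then η, so that
$$\alpha+\beta(P+2\eta U)<(1-3\eta)U. \tag{5}$$
By (5), an $(\alpha,\beta)$-approximation solves the tasks in Lemmas 2.2 and 2.3. Together with Lemma 2.4, this proves Theorem 1.4 for node-connectivity.

For edge-connectivity, use $\rho=1$ and the ladders of Lemma 2.5. Give a set $I$ of pairs the penalty that π assigns to the set of bundles containing a demand of $I$. This is π itself for the instances of Lemma 2.2, and a coverage penalty for those of Lemma 2.3. The rest of Theorem 1.4 follows.

Finally, $\beta<\alpha_\rho(\beta)$ is equivalent to $\beta<\beta_\rho$. Taking $\alpha=\beta$ gives Theorem 1.1(a), Theorem 1.1(b), and the lower bounds of Theorem 1.2. Theorem 1.1(c) follows from Lemma 2.4(iii) and (5), and exact solvability is Lemma 2.4(i). The upper bound in Theorem 1.2 holds because star instances are 1-roundable. □

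## 3. PROOF OF LEMMA 2.1

Let $d=\lceil\rho\rceil$. We first build a $d$-bounded ladder in which each demand asks us to hit a union of $d$ intervals. Its rounding is the usual scaling argument for stabbing problems (see Gaur et al. [2002]). Its lower bound uses concentration of measure in the manner of vertex cover gaps on the graphs of Frankl and Rödl [1987]. The purpose of the construction is to make the same elements lose the factor $d$ at every level.

Put $N=dh^{L-1}$ and $\ell_j=h^{L-j}(h-1)^{j-1}$, so that $d\ell_j/N=q^{j-1}$. Let $\zeta=1/(dh)$, and choose $m$ with $he^{-\zeta^2m}<1/d$. The elements are
$$X_0=\mathbb Z_N^m\times\{0,\dots,hN-1\},$$
each of cost $c_0=N/|X_0|$.

A *$j$-segment* is a set $\{(v,t),\dots,(v,t+\ell_j-1)\}$ with $0\le t<(h-1)N$. Its *phase* is $v+t\mathbf 1\in\mathbb Z_N^m$, where $\mathbf 1$ is the all-ones vector. There are $q|X_0|$ such segments, equally many of each phase. Each element lies in at most $\ell_j$ of them.

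A *$j$-target* is a union $A=A_0\cup\dots\cup A_{d-1}$ of $j$-segments with the following property. For some $y\in\mathbb Z_N^m$ and every $i$, the phase of $A_i$ differs from $y+i\ell_j\mathbf 1$ in at most $\zeta m$ coordinates. Level $D_j$ has one demand for each $j$-target $A$, consisting of the constraint $(A,1)$.

The list Ω consists of the sets
$$F_{a,b}=\{(v,t):v_a+t\equiv b \pmod N\},\qquad a\in[m],\ b\in\mathbb Z_N.$$
Each has $|X_0|/N$ elements and thus cost 1.

*Property (L1).* Fix a $j$-target and its vector $y$. For at least a $1-d\zeta=q$ fraction of the coordinates $a$, the phase of every $A_i$ agrees with $y+i\ell_j\mathbf 1$ at $a$. For such $a$, the expression $v_a+t$ takes on the target the $d\ell_j$ distinct residues $y_a,\dots,y_a+d\ell_j-1$. Hence a random $F_{a,b}$ hits the target with probability at least $q\cdot d\ell_j/N=q^j$.

*The system is $d$-bounded.* Let $x$ satisfy a set of demands. In each of their targets, choose a segment $A_i$ with $x(A_i)\ge1/d$. Then $dx$ fractionally hits all chosen segments. Their incidence matrix has the consecutive-ones property and is totally unimodular. Thus some set of cost at most $d\,(c\cdot x)$ hits them all.

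**LEMMA 3.1.** *In this system, $\mathrm{opt}(D_j)\ge dq^3q^{-j}$ and $\mathrm{lp}(D_j)\ge q^2q^{-j}$.*

PROOF. For nonempty $B\subseteq\mathbb Z_N^m$, uniform $y$, and Hamming distance, we have
$$\Pr[y\in B]\cdot\Pr[\mathrm{dist}(y,B)\ge\zeta m]\le e^{-\zeta^2m}. \tag{6}$$
Indeed, let μ be the mean of $\mathrm{dist}(y,B)$. The bounded differences inequality [McDiarmid 1989] bounds the two factors by $e^{-2\mu^2/m}$ and $e^{-2\max\{0,\zeta m-\mu\}^2/m}$, which implies (6).

Let $F$ hit all $j$-targets, and let $B$ be the set of phases of the $j$-segments that $F$ misses. Suppose $|B|\ge N^m/h$. By (6), each vector $y+i\ell_j\mathbf 1$ is farther than $\zeta m$ from $B$ with probability less than $1/d$. Hence, for some $y$, all $d$ of these vectors are within distance $\zeta m$ of $B$. The corresponding missed segments form a target, a contradiction.

So $F$ hits at least a $q$ fraction of the $j$-segments, and $|F|\ell_j\ge q^2|X_0|$. This gives $c(F)\ge q^2N/\ell_j=dq^3q^{-j}$.

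Now let $x$ satisfy $D_j$ fractionally. Choose $y$ uniformly, and choose $A_i$ uniformly among the $j$-segments of phase exactly $y+i\ell_j\mathbf 1$. Each $A_i$ is a uniformly distributed $j$-segment, and their union is a target. Therefore
$$1\le\sum_i\mathbb E[x(A_i)]\le\frac{d\ell_j\,x(X_0)}{q|X_0|},$$
and $c\cdot x\ge qN/(d\ell_j)=q^2q^{-j}$. □

For integer ρ, this proves Lemma 2.1 with $\sigma=\rho q^3$.

### 3.1. Extending the Construction to Nonintegral ρ

We tie each demand to a second copy of itself that has almost no integrality gap. Let $h$ be large enough that $\rho-2/h>1$. Choose a rational $\theta\in(0,1)$ such that $\rho'=\theta d+1-\theta$ lies in $[\rho-2/h,\ \rho-1/h]$. Put $n=h|X_0|$.

The new element set is $X_0\cup(X_0\times[n])$. Elements of the first part cost $\theta c_0$, and elements of the second part cost $(1-\theta)c_0/n$. The demand of a target $A$ now consists of the constraints $(A,1)$ and $(A\times[n],n)$. Replace each $F\in\Omega$ by $F\cup(F\times[n])$. These sets have cost 1, and (L1) is preserved.

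Write $\mathrm{opt}_0$ and $\mathrm{lp}_0$ for the values in the original system. A solution to the new system yields two solutions to the original one: its restriction to $X_0$, and its averages over the sets $\{e\}\times[n]$. Thus, for all $D'$,
$$\mathrm{lp}(D')\ge\mathrm{lp}_0(D'),\qquad \mathrm{opt}(D')\ge\theta\,\mathrm{opt}_0(D')+(1-\theta)\,\mathrm{lp}_0(D').$$
By Lemma 3.1, (L2) holds with $\sigma=\rho'q^3$.

For nonempty $D'$, let $x$ attain $\tau=\mathrm{lp}_0(D')$, and note that $\tau\ge c_0$. Buy an optimal integral solution in the first part, and $\lceil nx_e\rceil$ elements of each set $\{e\}\times[n]$. This satisfies $D'$ at cost at most
$$\theta d\tau+(1-\theta)(\tau+c_0|X_0|/n)\le(\rho'+1/h)\tau\le\rho\,\mathrm{lp}(D').$$
The new system is therefore ρ-bounded. □

## 4. PROOF OF LEMMA 2.2

We hide a solution using truncated functions of the type introduced by Svitkina and Fleischer [2011]. The argument is related to the symmetry-gap method [Vondrák 2013; Elmachtoub et al. 2026].

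Take $n$ copies of scale $1/n$, where $n$ is large. Let $K=[n]\times D$, $K_j=[n]\times D_j$, and $m=\lfloor\eta n\rfloor$. Form $F^*$ by choosing an independent uniform member of Ω in each copy, and let $Z=\mathtt{unsat}(F^*)$. With $b_j=(1-q^j+\eta)m$, define
$$\pi_0(I)=\sum_j\frac{\Delta_j}m\min\{m,|I\cap K_j|\},$$
$$\pi_Z(I)=\sum_j\frac{\Delta_j}m\min\Big\{m,\ |(I\cap K_j)\setminus Z|+\min\{b_j,|I\cap K_j\cap Z|\}\Big\}.$$
Nonnegative sums and truncations of monotone submodular functions are monotone submodular, so both are valid penalties. The solution $F^*$ has cost 1, and $\pi_Z(Z)\le\sum_j\Delta_jb_j/m=P+\eta U$.

*Under $\pi_0$, every solution is expensive.* Given $F$, let $j$ be the largest level with fewer than $m$ violated bundles, or 0 if there is none. If $j>0$, at least $n-m$ copies satisfy all of $D_j$. In either case, (L2) gives $c(F)\ge(1-\eta)C_j$. Each level $i>j$ contributes penalty $\Delta_i$. By (3), the value of $F$ is at least $(1-\eta)U$.

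*A fixed query rarely distinguishes the functions.* Fix $I$, and choose $I_j\subseteq I\cap K_j$ of size $\min\{m,|I\cap K_j|\}$ independently of $Z$. The $j$th term of $\pi_Z(I)$ never exceeds that of $\pi_0(I)$, which is $\Delta_j|I_j|/m$. If $|I_j\cap Z|\le b_j$, the $j$th term of $\pi_Z$ already attains this value on $I_j$. By monotonicity, the two terms are then equal on $I$.

By (L1), $|I_j\cap Z|$ has mean at most $(1-q^j)m$. It is a sum of independent variables, one per copy, with ranges $[0,n_a]$, where $n_a\le|D|$ and $\sum_an_a\le m$. Hoeffding's inequality and a union bound over the levels give
$$\Pr[\pi_Z(I)\ne\pi_0(I)]\le Le^{-2\eta^2m/|D|}.$$

Now consider an algorithm making at most $Q$ queries, and fix its random bits. Its run on $\pi_0$ determines at most $Q$ query sets and an output $F$, all independent of $Z$. If $\pi_Z$ agrees with $\pi_0$ on these sets and on $\mathtt{unsat}(F)$, the run on $\pi_Z$ also outputs $F$, with value at least $(1-\eta)U$. By averaging, there is a $Z$ for which the algorithm succeeds with probability at most $(Q+1)Le^{-2\eta^2m/|D|}$. Since $|K|=n|D|$, success probability 1/2 requires $Q=2^{\Omega(|K|)}$. □

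## 5. PROOF OF LEMMA 2.3

A *unique game* is a bipartite multigraph with a label set Λ and a permutation $\varphi_e$ of Λ on each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\varphi_e$ maps the label of the left end $u$ to that of the right end $v$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

Let $\mu_p$ be the distribution of a set $Y\subseteq\Lambda$ that contains each label independently with probability $p$. For $\mathcal B\subseteq2^\Lambda$, let $\mathrm{Inf}_p(\mathcal B)$ be the expected number of labels $\ell$ for which exactly one of $Y\cup\{\ell\}$ and $Y\setminus\{\ell\}$ lies in $\mathcal B$. We use three known results.

- **Unique Games Theorem** [OpenAI 2026]. For every $\gamma\in(0,1/2)$, there is a finite Λ for which it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most γ.
- **Russo's formula** [Russo 1981]. If $\mathcal B$ is closed under taking subsets, then $\frac{d}{dp}\mu_p(\mathcal B)=-\mathrm{Inf}_p(\mathcal B)$.
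- **Friedgut's theorem** [Friedgut 1998]. For all $p_0,\Gamma,\xi>0$, there is an integer $J$, independent of Λ, with the following property. If $p\in[p_0,1-p_0]$ and $\mathrm{Inf}_p(\mathcal B)\le\Gamma$, then $\mu_p(\mathcal B\triangle\mathcal B')\le\xi$ for some family $\mathcal B'$ whose membership depends on at most $J$ labels.

Combining the last two results is a technique of Dinur and Safra [2005], also used by Khot and Regev [2008]. Testing a large conjunction across many neighbors follows Bansal and Khot [2009].

### 5.1. The Reduction

The constants $M$ and γ are fixed at the end of Section 5.2. Given a game, delete its isolated vertices. Then replace each right vertex by $\lceil1/\gamma\rceil$ clones, each with copies of its edges. The value is unchanged. Two independent random edges at a left vertex now have the same right end with probability at most γ.

A *random vertex* on either side means the corresponding end of a uniform edge. Let $\nu(v)$ be the probability of the right vertex $v$. For every right vertex $v$ and every $\omega\in\Omega^\Lambda$, create a copy $(v,\omega)$ of the ladder with scale $\nu(v)/|\Omega|^{|\Lambda|}$. The scales sum to 1.

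The bundles are generated by the following experiment for each level $j$.

1. Choose $p$ uniformly from $[q^j-\eta,\,q^j]$, and choose a random left vertex $u$.
2. For each $a\in[M]$, independently choose a uniform edge $e_a=(u,v_a)$ at $u$ and a uniform demand $\kappa_a\in D_j$.
3. Choose $Y\sim\mu_p$.
4. If two of the $v_a$ coincide, output nothing. Otherwise, output the bundle that contains demand $\kappa_a$ of copy $(v_a,\omega)$, for every $a$ and every ω such that $\omega_\ell$ satisfies $\kappa_a$ for all $\ell\in\varphi_{e_a}(Y)$.

The output has at most one demand per copy, and it is nonempty by (L1). The penalty of a bundle is the sum over $j$ of $\Delta_j$ times the probability that experiment $j$ outputs it. These probabilities are rational. Since the ladder, $M$, and Λ are fixed, the instance can be built in polynomial time.

Suppose a labeling satisfies at least a $1-\gamma$ fraction of the edges. In copy $(v,\omega)$, buy $\omega_\ell$, where $\ell$ is the label of $v$. The total cost is 1. A bundle output by experiment $j$ is satisfied whenever all edges $e_a$ are satisfied and the label of $u$ lies in $Y$. Thus the experiment outputs a violated bundle with probability at most $1-q^j+\eta+M\gamma$. If $M\gamma\le\eta$, the penalty is at most $P+2\eta U$.

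### 5.2. Games of Small Value

Suppose the game has value at most γ, and fix a solution $F$. Let $\mathrm{cost}(v)$ be the average unscaled cost of $F$ in the copies $(v,\omega)$. Then $c(F)=\mathbb E_v[\mathrm{cost}(v)]$.

Call a right vertex $v$ *$j$-cheap* if $\mathrm{cost}(v)<(1-\eta)C_j$. Call a left vertex *$j$-cheap* if at least an η fraction of its edges lead to $j$-cheap vertices.

**LEMMA 5.1.** *For suitable constants $M$ and γ with $M\gamma\le\eta$, the following event has probability at most η for every $j$: the vertex $u$ in experiment $j$ is $j$-cheap, and the experiment does not output a violated bundle.*

We first finish the proof of Lemma 2.3. For a left vertex $u$, let $j(u)$ be the largest $j$ for which $u$ is not $j$-cheap, or 0 if there is none. The average of $\mathrm{cost}(v)$ over the edges at $u$ is at least $(1-\eta)^2C_{j(u)}$. By Lemma 5.1, the penalty is at least $\sum_j\Delta_j(\Pr[u\text{ is }j\text{-cheap}]-\eta)$. Using (3), we get
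$$\mathtt{val}(F)\ge\mathbb E_u\Big[(1-\eta)^2C_{j(u)}+\sum_{i>j(u)}\Delta_i\Big]-\eta U\ge(1-3\eta)U,$$
as required.

PROOF OF LEMMA 5.1. Fix $j$, and put $\varepsilon=\eta/|D|$. For $\kappa\in D_j$, call $(v,\kappa)$ *heavy* if $F$ violates κ in at least an ε fraction of the copies $(v,\omega)$.

If $v$ is $j$-cheap, then by (L2) more than an η fraction of its copies violate some demand of $D_j$. Hence $(v,\kappa)$ is heavy for at least one κ. Given a $j$-cheap $u$, the pairs $(v_a,\kappa_a)$ are therefore heavy independently, each with probability at least $\eta/|D|=\varepsilon$.

Let $\mathcal B_{v,\kappa}$ be the family of all $Y\subseteq\Lambda$ for which there is an ω such that $F$ violates κ in copy $(v,\omega)$ and $\omega_\ell$ satisfies κ for all $\ell\in Y$. This family is closed under taking subsets. An output bundle is violated exactly when $\varphi_{e_a}(Y)\in\mathcal B_{v_a,\kappa_a}$ for some $a$.

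For uniform ω, the set $\{\ell:\omega_\ell\text{ satisfies }\kappa\}$ has distribution $\mu_t$ for some $t\ge q^j$, by (L1). It lies in $\mathcal B_{v,\kappa}$ whenever κ is violated in $(v,\omega)$. Thus, for a heavy pair and $p\le q^j$,
$$\mu_p(\mathcal B_{v,\kappa})\ge\mu_t(\mathcal B_{v,\kappa})\ge\varepsilon. \tag{7}$$

Let Γ and $\xi\le\varepsilon/2$ be constants to be chosen. Every value of $p$ in the experiment lies in $[q^L/2,\,q]$, so Friedgut's theorem gives a single bound $J$ for all of them. Whenever $\mathrm{Inf}_p(\mathcal B_{v,\kappa})\le\Gamma$, choose a ξ-approximation $\mathcal B'_{v,\kappa,p}$ depending on a set $\Lambda_{v,\kappa,p}$ of at most $J$ labels. Otherwise, put $\Lambda_{v,\kappa,p}=\emptyset$. Taking the first valid choice in a fixed order makes these choices piecewise constant in $p$. In the experiment, write $\Lambda_a=\varphi_{e_a}^{-1}(\Lambda_{v_a,\kappa_a,p})$.

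We exclude three events, none of which depends on $Y$.

*Two of the $v_a$ coincide.* This has probability at most $M^2\gamma$.

*Some $\mathcal B_{v_a,\kappa_a}$ has influence greater than Γ.* By Russo's formula, the influence of each family has mean at most $1/\eta$ over $p$. By Markov's inequality, this event has probability at most $M/(\eta\Gamma)$.

*Two of the sets $\Lambda_a$ intersect.* Fix $p$, and label the game randomly, with independent choices at all vertices. A right vertex $v$ chooses a uniform $\kappa\in D_j$ and a uniform label from $\Lambda_{v,\kappa,p}$. A left vertex $u$ chooses a uniform edge $e'=(u,v')$, a uniform $\kappa'\in D_j$, and a uniform label from $\varphi_{e'}^{-1}(\Lambda_{v',\kappa',p})$. A vertex whose set is empty takes an arbitrary label. A uniform edge is then satisfied with probability at least $\Pr[\Lambda_1\cap\Lambda_2\ne\emptyset\mid p]/J^2$. Since the game has value at most γ, the third event has probability at most $M^2J^2\gamma$.

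Now fix all choices except $Y$, and suppose that none of the three events occurs. Let $g$ be the number of indices $a$ for which $(v_a,\kappa_a)$ is heavy. The events $\varphi_{e_a}(Y)\in\mathcal B'_{v_a,\kappa_a,p}$ depend on disjoint sets of labels, so they are independent. By (7), those with heavy pairs have probability at least $\varepsilon/2$. The bundle is therefore satisfied with probability at most $(1-\varepsilon/2)^g+M\xi$.

Given only that $u$ is a particular $j$-cheap vertex, the expectation of $(1-\varepsilon/2)^g$ is at most $(1-\varepsilon^2/2)^M$. The probability in the lemma is thus at most
$$(1-\varepsilon^2/2)^M+M\xi+\frac M{\eta\Gamma}+M^2(1+J^2)\gamma.$$
Choose $M$, then ξ and Γ (which determine $J$), and finally γ, so that each term is at most $\eta/4$. These choices depend only on the ladder and η, and they ensure $M\gamma\le\eta$. □

## 6. PROOF OF LEMMA 2.4

The translation uses zero-cost paths to occupy the nodes that a pair should not use, as in Kortsarz et al. [2004] and Lando and Nutov [2009].

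Let there be $k$ bundles. The constraints in the demands of one bundle have pairwise disjoint sets. For each constraint $(A,b)$ of each bundle $i$, create $b$ nodes called *slots*, owned by $i$. Let $m_i$ be the number of slots owned by $i$, and let $m=\sum_im_i$. The other nodes are a root $s$, terminals $u_1,\dots,u_k$, the elements of all copies, and a *mate* $w'$ for each slot $w$.

Join each element to $s$ by an edge with the cost of that element. Add the following zero-cost edges:

- a clique on $\{s,u_1,\dots,u_k\}$;
- an edge from every terminal to every slot;
- the edges $ww'$, $w's$, and $w'u_i$, for each slot $w$ owned by $i$;
- an edge from each slot of a constraint $(A,b)$ to every element of $A$.

Pair $i$ is $\{u_i,s\}$, with requirement $r_i=k+m+m_i$.

Suppose $F$ satisfies bundle $i$. Its slots can be matched to distinct adjacent elements of $F$, because the sets of its constraints are disjoint. Then $H_F$ has the following $r_i$ internally disjoint paths:

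- the edge $u_is$, and the $k-1$ paths $u_iu_js$ with $j\ne i$;
- the path $u_iww's$, for each of the $m-m_i$ slots not owned by $i$;
- the paths $u_iw's$ and $u_iwes$, for each slot $w$ owned by $i$ and its matched element $e$.

Conversely, fix a constraint $(A,b)$ of bundle $i$. Let $T'$ consist of $u_i$, the $b$ slots of this constraint, and $A$. Let $T''$ consist of $s$, the elements outside $A$, and the mates of slots not owned by $i$. Exactly $(k-1)+(m-b)+m_i$ nodes remain, so $r_i(T)=b+1$. The edges in $\delta(T)$ are $u_is$ and the edges $es$ with $e\in A$. Hence the constraints of (1) for pair $i$ imply
$$\sum_{e\in A}x_{es}\ge b. \tag{8}$$
In particular, if $H_F$ satisfies pair $i$, then $F$ satisfies bundle $i$.

*Proof of (i) and (ii).* The constraints can be read off the graph. For any $K'$, they split into independent problems, each contained in one copy and thus of bounded size. Exhaustive search solves them exactly. If the ladder is ρ-bounded, apply (8) in each copy and sum over the copies. This shows that the optimum is at most ρ times the value of (1).

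*Proof of (iii).* Take $n$ copies of scale $1/n$, where $(1-1/|D|)^{\eta n}\le\eta$. For every $j$ and every choice of one level-$j$ demand per copy, create a bundle with penalty $\Delta_j/|D_j|^n$.

Given $F$, let $j$ be the largest level such that at most $\eta n$ copies fail to satisfy $D_j$, or 0 if there is none. Then $c(F)\ge(1-\eta)C_j$. At each higher level, the fraction of satisfied bundles is at most $(1-1/|D|)^{\eta n}\le\eta$. By (3), $\mathtt{val}(F)\ge(1-\eta)U$.

For the fractional solution, set $x=1$ on zero-cost edges. On the edge of an element, let $x$ be the fraction of members of Ω that contain it. For a bundle $i$ of level $j$, put $y_i=q^j$, and let $z$ be the product distribution giving these values.

Form a random set $F_i$ by choosing, in each copy, a uniform member of Ω among those satisfying the bundle's demand in that copy. Set $f_{i,e}=q^j\Pr[e\in H_{F_i}]$. Clearly $f_{i,e}\le y_i$, and (L1) gives $f_{i,e}\le x_e$. The cut constraints hold because $H_{F_i}$ always satisfies pair $i$. This solution to (2) has value $1+P$. □

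## 7. PROOF OF LEMMA 2.5

*Star instances are 1-roundable.* This is essentially known from the work of Frank [1992] on connectivity augmentation. We give a short derivation.

Let $s$ be incident to all positive-cost edges. Compute an optimal extreme point $x$ of (1) that equals 1 on every zero-cost edge. Suppose that its set $E'$ of fractional edges is nonempty. By the uncrossing theorem of Jain [2001], there is a laminar family of $|E'|$ node sets $W$ whose cut constraints are tight and for which the incidence vectors of $\delta(W)\cap E'$ are linearly independent.

Complement the members that contain $s$. The resulting family is cross-free and avoids $s$, so it is laminar. Every edge of $E'$ is incident to $s$, so the sets $\delta(W)\cap E'$ also form a laminar family, and their incidence matrix is totally unimodular. Thus the restriction of $x$ to $E'$ is the unique solution of a totally unimodular system with integer right-hand side. It is integral, a contradiction.

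*The ladder.* The elements are the strings in $[h]^L$, each of cost $(h-1)^{-L}$. For $w\in[h]^j$, let $X_w$ be the set of elements with prefix $w$, and put $b_j=(h-1)^{L-j}$. Level $D_j$ has one demand for each $w\in[h]^j$, consisting of the constraint $(X_w,b_j)$.

For each $a\in[h]^L$, the list Ω contains the set $F_a$ of strings that differ from $a$ in every position. This set has cost 1. A uniform $a$ differs from $w$ in each of the first $j$ positions with probability $q^j$, and then $|F_a\cap X_w|=b_j$. This proves (L1). The $h^j$ sets $X_w$ are disjoint, so
$$\mathrm{opt}(D_j)=h^jb_j(h-1)^{-L}=q^{-j}.$$
This proves (L2) with $\sigma=1$.

*The graph.* Put $B=h^L$. For one copy, the nodes are the strings over $[h]$ of length at most $L$. They form a tree under the prefix order, with the empty string as the root $s$. Join each string of length $j\ge1$ to its parent by $(L-j+1)B$ parallel zero-cost edges. Join each leaf to $s$ by one edge with the cost of its element. The demand of $w\in[h]^j$ becomes the pair $\{w,s\}$, with requirement
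$$r=(L-j+1)B+b_j\le(L-j+2)B.$$

Consider a cut separating $w$ from $s$. If it separates a proper ancestor of $w$ from that ancestor's parent, it contains at least $(L-j+2)B\ge r$ zero-cost edges. Otherwise, it separates $w$ from its parent. If it also separates any other node from its parent, it again contains at least $(L-j+2)B$ zero-cost edges.

The only remaining cut is the one around the subtree of $w$. In $H_F$, it has $(L-j+1)B+|F\cap X_w|$ edges. By Menger's theorem, $H_F$ satisfies the pair if and only if $|F\cap X_w|\ge b_j$.

For several copies, identify their roots. A simple path from $w$ to $s$ stays within one copy, so the equivalence is preserved. The result is a rooted star instance. Deleting $s$ leaves a forest with parallel edges, so the treewidth is at most 2. Subdividing the zero-cost edges makes the graph simple and preserves all these properties. □
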